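\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\id}{\mathrm{id}}

\title{Disentangling Nonlinear Causal Effects from Arbitrary Latent Confounders with One or Two Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separating causal effects from latent confounding usually takes a number of experiments that grows with the number of variables, even in linear models. We show that a constant number is enough for nonlinear models if the interventions are \emph{partial}: each variable is pulled toward a set point instead of being fixed there. We consider acyclic structural equation models whose mechanisms are monotone in their disturbances. The disturbances may be dependent in an arbitrary way, and the causal order is unknown. For every such model, observational data and two experiments determine the graph, all mechanisms and the joint law of the disturbances, for almost every dose of the second experiment. This requires no faithfulness, no differentiability and no knowledge of the set points or strengths. If the set point is known and the model is analytic, one generic experiment is enough. Both counts are optimal, whereas every model on $n$ variables needs at least $\log_2 n$ experiments with hard interventions. We also give a nonparametric convergence rate and, for linear models, a method of moments with polynomial sample and computational complexity.
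\end{abstract}

\section{Introduction}

Two measured variables can be associated because one acts on the other or because something unmeasured acts on both. Experiments can tell these explanations apart, but each new experimental condition is expensive. We ask how many conditions are needed to separate all causal effects in a system from all of its latent confounding.

Our starting point is the SEM-ICA model of Liu et al.~\cite{liu}, a linear structural equation model (SEM) driven by independent latent factors. They observe that an intervention does not change the latent factors. They match the factors across data sets by independent component analysis (ICA) and recover the model from $n$ single-variable hard interventions. They propose soft interventions as part of their framework without analyzing them, and they leave nonlinear models open. We treat both extensions and find that soft interventions remove the dependence on $n$ altogether.

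\paragraph{Causal discovery with interventions}
A hard intervention discards the value that its target would have taken, and with it the information that this value carries about the confounders. It also hides all effects on the target. For this reason, a linear confounded model requires every ordered pair of variables to be separated by some experiment~\cite{hyttinen12}. This takes $n$ single-variable experiments, or about $\log_2 n$ unrestricted ones~\cite{hyttinen13}.

\paragraph{Causal discovery with hidden confounders}
A constant number of environments is known to suffice for linear confounded models~\cite{backshift,xu}. For nonlinear models, two auxiliary environments suffice when there is no confounding~\cite{montagna,montagna26}. In econometrics, one binary instrument can identify a confounded nonlinear equation~\cite{torgovitsky,dhault}, provided that the causal direction is given and the instrument is excluded from that equation. We know of no earlier result that recovers an entire nonparametric confounded system, including its graph, from a constant number of environments.

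\paragraph{Our formulation}
We study models $X_j=f_j(X,U_j)$ with $f_j$ increasing in $U_j$. The vector $U$ has an arbitrary positive density, so the number of confounders and the way they mix are unrestricted. A partial intervention passes the output of each mechanism through an unknown increasing map that moves it toward a set point. A feedback controller with finite gain acts in this way. A hard intervention is the limit of infinite gain.

\paragraph{Algorithmic contributions}
We replace the matching of ICA components by a triangular transport map $T$ from the observational law to the experimental law. Iterating $T$ drives every state to the set point, and each mechanism is the limit of a telescoping composition along this orbit. To find the causal order, we compare the two laws on the coordinate lines through the set point. For linear models, both steps use only means and covariances.

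\paragraph{Theoretical guarantees}
Two partial interventions identify every model in the class (Theorem~\ref{thm:two}). One suffices for every analytic model when the set point is known (Theorem~\ref{thm:one}). In both results the exceptional set consists of experimental designs, and no model is excluded as non-generic. Theorems~\ref{thm:np} and~\ref{thm:lin} give finite-sample guarantees. Theorem~\ref{thm:nec} shows that the counts cannot be lowered and that hard interventions cannot attain them.

\section{Problem Setup}

There are $n$ observed real variables $X=(X_1,\dots,X_n)$. We write $[n]=\{1,\dots,n\}$, $x_S$ for a subvector, and $\Phi_\#P$ for the image of a measure $P$ under a map $\Phi$. Increasing always means strictly increasing. One experiment yields one distribution of $X$. Samples from different distributions are not paired.

\subsection{Structural Equation Models with Latent Variables}

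A model $\M$ consists of mechanisms $f_j:\R^n\times\R\to\R$ and the law of a disturbance vector $U$, with
\begin{equation}\label{eq:sem}
X_j=f_j(X,U_j),\qquad j\in[n].
\end{equation}
Its graph has an edge $i\to j$ when $f_j$ depends on $x_i$. All models satisfy the following assumption.

\begin{assumption}\label{ass}
The graph is acyclic and has no self-loops. Each $f_j$ is continuous, and $f_j(x,\cdot)$ is an increasing bijection of $\R$ for every $x$. The vector $U$ has a density that is positive almost everywhere.
\end{assumption}

Monotonicity is the usual condition for nonseparable equations~\cite{matzkin}. It covers additive, location--scale and post-nonlinear noise. Confounding is dependence among the $U_j$. The SEM-ICA model is the case
\begin{equation}\label{eq:semica}
X=BX+U,\qquad U=AH+E,
\end{equation}
with independent latent factors $H$ and independent nondegenerate Gaussian noise $E$.

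We write $r_j(x,\cdot)$ for the inverse of $f_j(x,\cdot)$; it is jointly continuous. A \emph{causal order} is an ordering in which parents precede children. A set $S$ is \emph{ancestral} if it contains the parents of its members. In that case $X_S$ is itself a model satisfying Assumption~\ref{ass}. A \emph{sink} of $S$ is a member with no child in $S$.

Two models are \emph{equivalent} if there are increasing homeomorphisms $g_j$ of $\R$ such that $f'_j(x,g_j(u))=f_j(x,u)$ and $U'$ has the law of $(g_j(U_j))_j$. Equivalent models differ only in the scale on which each disturbance is measured. They have the same graph and the same interventional and counterfactual distributions.

\subsection{Interventions}

\begin{definition}[Partial intervention]
An increasing homeomorphism $\psi$ of $\R$ is a \emph{pull toward} $c$ if $|\psi(y)-c|<|y-c|$ for all $y\ne c$. A \emph{partial intervention} with \emph{set point} $c\in\R^n$ is a tuple $\psi=(\psi_1,\dots,\psi_n)$ in which $\psi_j$ is a pull toward $c_j$. It keeps the law of $U$ and replaces~\eqref{eq:sem} by
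\begin{equation}\label{eq:int}
Y_j=\psi_j\big(f_j(Y,U_j)\big),\qquad j\in[n].
\end{equation}
It is \emph{proportional} if $\psi_j(y)=c_j+\lambda_j(y-c_j)$ with $\lambda_j\in(0,1)$.
\end{definition}

A pull fixes $c$ and sends any other $y$ to a point between $c$ and $y$. For example, adding the control input $k_j(c_j-Y_j)$ to equation $j$ gives a proportional intervention with $\lambda_j=1/(1+k_j)$. The endpoint $\lambda_j=0$ would be $\mathbf{Do}(X_j=c_j)$.

Let $F$ and $F_\psi$ be the maps that send $U$ to the solutions of~\eqref{eq:sem} and~\eqref{eq:int}. We use $F_\psi$ for any tuple of increasing homeomorphisms. The pair $(\M,\psi)$ \emph{generates} $(P^0,P^1)$ if $F(U)\sim P^0$ and $F_\psi(U)\sim P^1$. Our goal is to recover $\M$ up to equivalence from such laws.

\section{Triangular Transport between Environments}

\subsection{Triangular Maps}

Fix an ordering of the variables. A continuous map $\R^n\to\R^n$ is \emph{triangular} if its $j$-th component depends only on $x_j$ and earlier coordinates and is an increasing bijection in $x_j$. These maps form a group of homeomorphisms. Both $F$ and $F_\psi$ are triangular in every causal order. We use the classical uniqueness of the Knothe--Rosenblatt map~\cite{bogachev} in the following form.

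\begin{lemma}\label{lem:kr}
Let $U$ have an almost everywhere positive density. If $\Phi$ and $\Phi'$ are triangular in the same ordering and $\Phi(U)$ has the law of $\Phi'(U)$, then $\Phi=\Phi'$.
\end{lemma}

\subsection{The Transfer Map}

The \emph{transfer map} $T=F_\psi\circ F^{-1}$ sends the observed state of a unit to its state in the experiment. By Lemma~\ref{lem:kr}, in any causal order it is the only triangular map with $T_\#P^0=P^1$.

Suppose that $1,\dots,n$ is a causal order. When working with coordinate $j$, we write $z=(x_1,\dots,x_{j-1})$ for the first argument of $f_j$ and $r_j$. We also write $Tz$ and $c$ for the first $j-1$ coordinates of $Tx$ and of the set point. Then
\begin{equation}\label{eq:T}
T_j(z,s)=\psi_j\big(f_j(Tz,r_j(z,s))\big).
\end{equation}

\begin{lemma}[Global attraction]\label{lem:attract}
For every model and every partial intervention, $Tc=c$, $T_j(c,\cdot)=\psi_j$, and $T^kx\to c$ as $k\to\infty$ for every $x\in\R^n$.
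\end{lemma}

The map $T$ need not be a contraction, and the lemma places no growth condition on the mechanisms.

\section{Causal Effects Identification}

\subsection{Recovery of Causal Order}

Suppose that the marginals $P^0_S$ and $P^1_S$ have continuous positive densities $p^0_S$ and $p^1_S$. For $j\in S$, restrict them to the line through the set point in direction $j$:
\[
\nu^e_{S,j}(ds)=p^e_S(c_{S\setminus j},s)\,ds,\qquad e=0,1.
\]
When $\nu^e_{S,j}$ is finite, let $a^e_{S,j}=\nu^e_{S,j}(-\infty,c_j]\,/\,\nu^e_{S,j}(\R)$. This is the probability that $X_j\le c_j$, given that the other variables in $S$ are at their set points.

\begin{lemma}[Sink test]\label{lem:sink}
Let $(\M,\psi)$ be any pair with set point $c$ that generates $(P^0,P^1)$. If $S$ is ancestral in $\M$ and $j$ is a sink of $S$, then $\nu^1_{S,j}$ is a positive multiple of $(\psi_j)_\#\nu^0_{S,j}$. In particular, if $\nu^0_{S,j}$ is finite, then so is $\nu^1_{S,j}$, and $a^1_{S,j}=a^0_{S,j}$.
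\end{lemma}

We will show that for a generic experiment only sinks pass this test. Removing sinks repeatedly then produces a causal order.

\subsection{Recovery of Mechanisms and Disturbances}

Normalize a model at the set point by
\[
\bar f_j(x,v)=f_j(x,r_j(c,v)),\qquad V_j=f_j(c,U_j).
\]
Thus $V_j$ is the value of variable $j$ when its parents are held at their set points. Given a causal order, the map
\begin{equation}\label{eq:Gamma}
\Gamma_j(z,y)=T_j(z,\cdot)^{-1}\big(T_j(c,y)\big)
\end{equation}
can be computed from $P^0$ and $P^1$. The mechanism is recovered by
\begin{equation}\label{eq:formula}
\bar f_j(z,v)=\lim_{K\to\infty}\ \Gamma_j(z,\cdot)\circ\Gamma_j(Tz,\cdot)\circ\cdots\circ\Gamma_j(T^{K-1}z,\cdot)\,(v).
\end{equation}
Inverting the mechanisms gives $V$ as a function of $X$, and hence its joint law. Algorithm~\ref{alg} collects these steps. We analyze two versions, each using $N$ independent samples from each law.

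\begin{algorithm}[h]
\KwData{Samples from $P^0$ and $P^1$, the set point $c$, a threshold $\tau$}
\KwResult{A causal order, the mechanisms and the disturbances}
\emph{Step 1.} Set $S=[n]$ and start with an empty list.\\
\While{$S\neq\emptyset$}{
Estimate the contrast $\Delta_{S,j}$ for every $j\in S$.\\
Move all $j$ with $|\widehat\Delta_{S,j}|\le\tau$ from $S$ to the front of the list; fail if there is none.
}
\emph{Step 2.} Estimate $T$ in the order given by the list.\\
\emph{Step 3.} Compute the mechanisms by~\eqref{eq:formula}, or by~\eqref{eq:B} for a linear model.\\
\emph{Step 4.} Invert the mechanisms on the observational samples.
\caption{Recovery from one partial intervention.}\label{alg}
\end{algorithm}

\paragraph{Nonparametric version}
Let $G^e_{S,j}(s\mid z)$ be the conditional distribution function of coordinate $j$ given the coordinates $S\setminus j$ under $P^e$. Partition the space of $z$ into cubes of side $w=(\log N/N)^{1/(n+1)}$. Estimate $G^e_{S,j}(\cdot\mid z)$ by the empirical distribution function of the samples in the cube containing $z$. Use $\Delta_{S,j}=a^1_{S,j}-a^0_{S,j}$ and $\tau=\sqrt w$. In the order found, with $G^e_j=G^e_{[j],j}$, plug the estimates into
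\begin{equation}\label{eq:quant}
T_j(z,s)=(G^1_j)^{-1}\big(G^0_j(s\mid z)\,\big|\,Tz\big),\qquad
\Gamma_j(z,y)=(G^0_j)^{-1}\big(G^1_j(T_j(c,y)\mid Tz)\,\big|\,z\big),
\end{equation}
using generalized inverses. Stop~\eqref{eq:formula} at $K=\lceil\log^2N\rceil$.

\paragraph{Moment version}
For a linear model and a proportional intervention, let $m_e$ and $\Sigma_e$ be the mean and covariance of $P^e$. Use the contrast $\Delta_{S,j}=\zeta^1_{S,j}-\zeta^0_{S,j}$, where
\begin{equation}\label{eq:zeta}
\zeta^e_{S,j}=\frac{\big[(\Sigma_{e,S})^{-1}(c-m_e)_S\big]_j}{\sqrt{[(\Sigma_{e,S})^{-1}]_{jj}}}
\end{equation}
and $\Sigma_{e,S}$ is a principal submatrix. With Cholesky factorizations $\Sigma_e=L_eL_e^\top$ in the order found, set
\begin{equation}\label{eq:B}
T=L_1L_0^{-1},\qquad \Lambda=\operatorname{diag}(T),\qquad B=(I-\Lambda^{-1}T)(I-T)^{-1}.
\end{equation}
Here $T$ denotes the linear part of the transfer map.

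\section{Recovery Guarantees}

The proofs are collected in the appendices.

\subsection{Recovery with infinite samples}

After one experiment, only the causal order can remain ambiguous.

\begin{theorem}[One model per order]\label{thm:list}
Fix laws $P^0,P^1$ and an ordering. Up to equivalence of models, at most one pair $(\M,\psi)$ with this causal order generates $(P^0,P^1)$. Its set point is $\lim_kT^kx$, its pulls are $\psi_j=T_j(c,\cdot)$, and its mechanisms are given by~\eqref{eq:formula}.
\end{theorem}

A second experiment removes this ambiguity. A \emph{dose family} is a family of pulls $(\psi^t)_{t\in(0,1)}$ toward a common point, jointly continuous in $t$ and the argument, such that $\psi^s\circ(\psi^t)^{-1}$ is a pull whenever $s<t$. Proportional pulls form a dose family. So does $c+t(\psi-c)$ for any pull $\psi$ toward $c$.

\begin{theorem}[Unique recovery from two experiments]\label{thm:two}
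Let $\M$ be any model and $\psi$ any partial intervention, generating $(P^0,P^1)$. Choose any dose family for each variable, and let $P^{2,t}$ be the law under $(\psi_1^{t_1},\dots,\psi_n^{t_n})$. Then the following holds for Lebesgue-almost every $t\in(0,1)^n$. Every model that has observational law $P^0$, and that produces $P^1$ and $P^{2,t}$ under some two partial interventions, is equivalent to $\M$. The two interventions are also uniquely determined.
\end{theorem}

Knowledge of the set point can replace the second experiment. Call a model \emph{analytic} if each $f_j$ is real-analytic with $\partial_uf_j>0$ and every subvector of $U$ has a positive real-analytic density. The condition on $U$ holds whenever $U=g(H)+E$ with $E$ a nondegenerate Gaussian independent of $H$, for any $H$ and any measurable $g$.

A pull is \emph{smooth} if it is $C^1$ with positive derivative. We give the smooth pulls toward a fixed point the fine $C^1$ topology. Its basic neighborhoods are defined by $|\tilde\psi(y)-\psi(y)|+|\tilde\psi'(y)-\psi'(y)|<\epsilon(y)$ for all $y$, with $\epsilon$ positive and continuous.

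\begin{theorem}[Unique recovery from one experiment]\label{thm:one}
Let $\M$ be any analytic model. For Lebesgue-almost every set point $c$, the following hold.
\begin{enumerate}
\item[(a)] For each $j$ there is an open dense set $\mathcal O_j$ of smooth pulls toward $c_j$ with this property. If $\psi\in\prod_j\mathcal O_j$, then up to equivalence $(\M,\psi)$ is the only pair with set point $c$ that generates its two laws.
\item[(b)] For each $j$ there is a finite set $\mathcal E_j\subset(0,1)$ with this property. If $\psi$ is proportional and $\lambda_j\notin\mathcal E_j$ for all $j$, then up to equivalence $(\M,\psi)$ is the only pair with a proportional intervention and set point $c$ that generates its two laws.
\end{enumerate}
In both parts, competing models need only satisfy Assumption~\ref{ass}.
\end{theorem}

\begin{remark}\label{rem:blocks}
Theorem~\ref{thm:one} also holds if the variables are split into known blocks and each block receives its pulls in a separate experiment (Appendix~\ref{app:one}). Thus $\lceil n/k\rceil$ experiments suffice when each can reach $k$ variables. The case $k=1$ gives a nonlinear, soft version of the design in~\cite{liu}.
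\end{remark}

\subsection{Recovery with finite samples}

For the nonparametric version we assume the following.

\noindent(1) Each $f_j$ is $C^1$ with $\partial_uf_j>0$, and each $\psi_j$ is a smooth pull with $\psi_j'(c_j)<1$.

\noindent(2) All marginals of $P^0$ and $P^1$ have continuous positive densities. Each $G^e_{S,j}(s\mid z)$ is a distribution function for every $z$, is $C^1$ in $(s,z)$, and has positive derivative in $s$.

\noindent(3) We have $a^0_{S,j}\ne a^1_{S,j}$ whenever $S$ is ancestral and $j\in S$ is not a sink of $S$.

Given (2), the interventions constructed for Theorem~\ref{thm:one}(a) satisfy (3).

\begin{theorem}[Nonparametric rate]\label{thm:np}
Assume (1)--(3) and let $\mathcal K\subset\R^{n+1}$ be compact. There are constants $C,N_0$, depending on $\M,\psi,\mathcal K$, such that for $N\ge N_0$, with probability at least $1-1/N$, the nonparametric version of Algorithm~\ref{alg} returns a causal order and
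\[
\max_j\ \sup_{\mathcal K}\big|\widehat f_j-\bar f_j\big|\le C(\log N)^2\Big(\frac{\log N}{N}\Big)^{1/(n+1)}.
\]
\end{theorem}

The exponent $1/(n+1)$ is the optimal one for ordinary regression on $n-1$ covariates with one derivative~\cite{stone}, a problem with no confounding and no unknown order. For linear models the dependence on $n$ is polynomial.

\begin{theorem}[Linear models]\label{thm:lin}
Let $X=BX+U$ with finite $\Omega=\operatorname{Cov}(U)$, and apply a proportional intervention with any unknown $\Lambda=\operatorname{diag}(\lambda_j)$.
\begin{enumerate}
\item[(a)] For every $c$ outside a finite union of hyperplanes, the moment version with exact moments and $\tau=0$ returns $B$ and $\Lambda$.
\item[(b)] Let $\kappa\ge2$ bound $\|\E X\|/\sqrt n$, the sub-Gaussian norm of $U-\E U$, and the operator norms of
\[
(I-B)^{\pm1},\quad(\Lambda^{-1}-B)^{\pm1},\quad\Omega^{\pm1},\quad(\Lambda^{-1}-I)^{-1}.
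\]
Let the nonzero entries of $B$ have magnitude at least $b\in(0,1]$. Fix $\delta\in(0,1/2)$, put $d=n+\log(1/\delta)$ and $\tau=\delta b/(16\kappa^5n^2)$, and draw $c\sim\mathcal N(0,I)$ once. There is an absolute constant $C$ such that, if $N\ge\kappa^Cn^4d^2/(\delta b)^2$, then with probability at least $1-\delta$ the algorithm returns a causal order and
\[
\|\widehat B-B\|_F\le\kappa^C\sqrt{nd/N}.
\]
It uses $O(Nn^2+n^4)$ arithmetic operations.
\end{enumerate}
\end{theorem}

\begin{remark}
In the SEM-ICA model~\eqref{eq:semica}, one experiment therefore gives $B$ with no condition on $A$ and no need for non-Gaussian factors. It also gives the law of $AH+E=(I-B)X$. If $A$ has full column rank and the factors have nonzero excess kurtosis, one fourth-order tensor decomposition yields $A$ up to permutation and scaling~\cite{anandkumar}. No columns have to be aligned across data sets, so the search over permutations in~\cite{liu} is not needed.
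\end{remark}

\subsection{Necessary Conditions on Interventions}

\begin{theorem}[Necessary conditions]\label{thm:nec}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] Take a linear Gaussian model and a proportional intervention with $\Sigma_1\prec\Sigma_0$, which holds when all $\lambda_j$ are small. For every ordering, some linear Gaussian model with that causal order generates the same two laws under a proportional intervention. If $c=\E X$, its set point is also $c$.
\item[(b)] Take any model and any $i\ne k$ such that $k$ is not an ancestor of $i$. Consider experiments in which each variable is left alone, pulled, or subjected to a possibly randomized hard intervention. If every experiment that touches $i$ applies a hard intervention to $k$, then an inequivalent model has the same observational and experimental laws.
\item[(c)] No model is identified by observational data and fewer than $\log_2n$ experiments with hard interventions.
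\end{enumerate}
\end{theorem}

When $B\ne0$, the reversed order in (a) gives a different graph. So the second experiment in Theorem~\ref{thm:two} and the exceptional set points in Theorem~\ref{thm:one} are both unavoidable. By (b), observational data alone never suffice. Moreover, partial interventions must reach every variable, except possibly one that descends from all the others.

\section{A Worked Example}

Let $X_1=U_1$ and $X_2=g(X_1)+U_2$, with $c=0$ and proportional pulls. Suppose that $h(u)=\E[U_2\mid U_1=u]$ exists and is continuous. The observational regression is $g+h$, and it cannot separate the effect $g$ from the confounding $h$. In the experiment, units with $U_1=x$ have $Y_1=\lambda_1x$. Therefore
\[
D(x):=\E[X_2\mid X_1=x]-\lambda_2^{-1}\E[Y_2\mid Y_1=\lambda_1x]=g(x)-g(\lambda_1x).
\]
The confounding has cancelled, and $g(x)-g(0)=\sum_{k\ge0}D(\lambda_1^kx)$. This is~\eqref{eq:formula} for an additive mechanism.

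To see the role of the set point, take $g(x)=x$, $U\sim\mathcal N(0,I)$, $\lambda_1=\lambda_2=1/2$ and a general $c$. For the sink, \eqref{eq:zeta} gives $\zeta^0=\zeta^1=c_2-c_1$. For the first variable it gives $\zeta^0=(2c_1-c_2)/\sqrt2$ and $\zeta^1=(3c_1-c_2)/\sqrt5$. The test finds the direction unless $c$ lies on one line through the mean.

\section{Related Work}

\textbf{Causal discovery using interventions:}
Eberhardt et al.~\cite{eberhardt05} proved logarithmic bounds for hard interventions without confounding. Eberhardt and Scheines~\cite{eberhardt07} noted that simultaneous soft interventions can reveal an unconfounded graph in one experiment. Their experiment gives each variable its own observed intervention variable, whereas ours is a single fixed condition. Designs with latent variables are studied in~\cite{hyttinen12,hyttinen13,kocaoglu,hou}. Theorem~\ref{thm:nec}(b,c) is a nonlinear version of the necessity of the pair condition in~\cite{hyttinen12}. Nonlinear effects with dependent additive Gaussian noise are identified from single-variable interventions in~\cite{saeng}.

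\textbf{Causal discovery from few environments:}
The methods of~\cite{backshift,xu} allow confounding and rely on linearity. Montagna~\cite{montagna} and Montagna and Locatello~\cite{montagna26} treat nonlinear mechanisms with two auxiliary environments. They assume independent disturbances and faithfulness, and the latter paper also removes sinks one at a time. Their environments change the laws of the disturbances, while ours transform the outputs of the mechanisms, so neither setting contains the other. Interventions that depend on the natural value of a variable are known as modified treatment policies~\cite{haneuse}. The function $Q$ in Appendix~\ref{app:one} separates imposed from natural values as in~\cite{swig}.

\textbf{Causal inference with monotone latent variable models:}
The closest technical antecedents are Torgovitsky~\cite{torgovitsky} and D'Haultf{\oe}uille and F\'evrier~\cite{dhault}; see~\cite{gunsilius} for multivariate models. The idea of iterating a quantile map toward a fixed point, on which~\eqref{eq:formula} rests, comes from this literature. Those results concern a given outcome equation from which the instrument is excluded. Here the experiment enters every equation in an unknown way, and the causal order has to be found. Monotone and triangular maps have also been used to identify counterfactuals when the graph or order is given~\cite{nasr,chen}.

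\section{Conclusion and Discussion}

A partial intervention moves a variable without erasing what its natural value says about the confounders. All variables can therefore be perturbed at once, and one or two experiments identify a nonlinear confounded model of any size.

Some restriction on how disturbances enter is needed. Given finitely many partial interventions $\psi^1,\dots,\psi^L$ and $\psi^0=\id$, consider
\[
X_1=U_1,\qquad X_2=U_2+\prod_{e=0}^L\big(X_1-\psi_1^e(U_1)\big),
\]
where the second equation has two disturbances. The product vanishes in every environment, so the effect of $X_1$ on $X_2$ is invisible.

Our results also require that the same deterministic pull acts on every unit. Theorem~\ref{thm:two} concerns exact laws, and our estimators use a known set point. We leave open efficient estimation with unknown set points, interventions whose strength varies across units, and cyclic models.

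\appendix

\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:kr}]
The triangular map $\Xi=\Phi'^{-1}\circ\Phi$ preserves the law of $U$. Suppose that its first $j-1$ components are the identity. Then for almost every $z$, the increasing map $\Xi_j(z,\cdot)$ preserves the conditional law of $U_j$ given $U_{[j-1]}=z$. That law has a strictly increasing distribution function, so $\Xi_j(z,\cdot)=\id$. Continuity extends this to every $z$. Induction gives $\Xi=\id$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attract}]
If $T$ fixes the first $j-1$ coordinates of $c$, then~\eqref{eq:T} gives $T_j(c,\cdot)=\psi_j$, which fixes $c_j$. The first two claims follow by induction.

Let $x^k=T^kx$. Assume inductively that $z^k=(x^k_1,\dots,x^k_{j-1})$ converges to the corresponding part of $c$. Put $u^k=r_j(z^k,x^k_j)$. By~\eqref{eq:T},
\begin{equation}\label{eq:rec}
f_j(z^{k+1},u^{k+1})=\psi_j\big(f_j(z^{k+1},u^k)\big).
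\end{equation}
The right side lies between $f_j(z^{k+1},u^k)$ and $c_j$. By monotonicity, $u^{k+1}$ lies between $u^k$ and $r_j(z^{k+1},c_j)$. The latter sequence converges, so $(u^k)$ is bounded.

Put $v^k=f_j(c,u^k)$. Uniform continuity on compact sets and~\eqref{eq:rec} give $x_j^k-v^k\to0$ and $v^{k+1}-\psi_j(v^k)\to0$. Let $\ell=\limsup_k|v^k-c_j|<\infty$. Choose a subsequence along which $|v^{k+1}-c_j|\to\ell$ and $v^k$ converges to some $v$. Then
\[
|\psi_j(v)-c_j|=\ell\ge|v-c_j|.
\]
Since $\psi_j$ is a pull, $v=c_j$. Hence $\ell=0$ and $x_j^k\to c_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sink}]
Work in the submodel on $S$, with a causal order in which $j$ is last. The map $(z,s)\mapsto(Tz,T_j(z,s))$ sends $P^0_S$ to $P^1_S$, and $z\mapsto Tz$ is a homeomorphism. So for almost every $z$, the map $T_j(z,\cdot)$ sends the conditional law under $P^0_S$ given $z$ to the conditional law under $P^1_S$ given $Tz$. For almost every $z$, these laws have densities proportional to $p^0_S(z,\cdot)$ and $p^1_S(Tz,\cdot)$. Thus, for a dense set of $z$, the ratio
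\[
\int_{T_j(z,s)}^{T_j(z,s')}p^1_S(Tz,y)\,dy\ \Big/\int_s^{s'}p^0_S(z,y)\,dy
\]
does not depend on $s<s'$. For fixed $s<s'$ the ratio is continuous in $z$, so it is independent of $s<s'$ for every $z$. Take $z=c_{S\setminus j}$. By Lemma~\ref{lem:attract}, $Tz=z$ and $T_j(z,\cdot)=\psi_j$, which proves proportionality. The last claim holds because $\psi_j$ maps $(-\infty,c_j]$ onto itself.
\end{proof}

\section{Proof of Theorem~\ref{thm:list}}

\begin{proof}
Let $(\M,\psi)$ generate $(P^0,P^1)$ with the given causal order. By Lemma~\ref{lem:kr}, the two laws and the order determine $T$. By Lemma~\ref{lem:attract}, $T$ determines $c$ and $\psi$. Equations~\eqref{eq:T} and~\eqref{eq:Gamma} give
\begin{equation}\label{eq:cob}
\Gamma_j(z,y)=f_j\big(z,r_j(Tz,y)\big).
\end{equation}
The composition in~\eqref{eq:formula} therefore telescopes to $f_j(z,r_j(T^Kz,v))$. By Lemma~\ref{lem:attract}, this tends to $f_j(z,r_j(c,v))=\bar f_j(z,v)$. So $\bar f$ is determined, and so is the joint law of the variables $V_j=\bar f_j(X,\cdot)^{-1}(X_j)$. Two models with the same $\bar f$ and the same law of $V$ are equivalent through $g_j=r'_j(c,f_j(c,\cdot))$.
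\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Let $1,\dots,n$ be a causal order of $\M$. By Theorem~\ref{thm:list}, at most $n!$ inequivalent models generate $(P^0,P^1)$ under some partial intervention. This list does not depend on $t$. Fix a member $\M'$ that is not equivalent to $\M$. Let $\mathcal B$ be the set of $t$ for which $\M'$ produces $P^{2,t}$ under some tuple $\phi$ of increasing homeomorphisms. It suffices to show that $\mathcal B$ is null. Uniqueness of the interventions then follows from Theorem~\ref{thm:list}.

\emph{Choice of a coordinate.} By Theorem~\ref{thm:list}, $1,\dots,n$ is not a causal order of $\M'$. Let $j$ be the largest index that has a child $k<j$ in $\M'$. Then $S=[j]$ is ancestral in both models, and $j$ is a sink of $S$ in $\M$. We restrict both models to $S$.

\emph{Each line in direction $j$ meets $\mathcal B$ at most once.} Suppose that $t,\tilde t\in\mathcal B$ differ only in coordinate $j$, with $\tilde t_j<t_j$. Let $\phi,\tilde\phi$ be corresponding tuples for $\M'$. The map $\gamma=\psi_j^{\tilde t_j}\circ(\psi_j^{t_j})^{-1}$ is a pull toward some point $o$. Let $\hat\gamma$ apply $\gamma$ to coordinate $j$ and fix the other coordinates. Since $j$ is a sink of $S$ in $\M$,
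\[
P^{2,\tilde t}_S=\hat\gamma_\#P^{2,t}_S.
\]
The map $\hat\gamma$ is triangular in every ordering. Lemma~\ref{lem:kr}, applied in a causal order of $\M'$, gives $F'_{\tilde\phi}=\hat\gamma\circ F'_\phi$. With $x=F'_\phi(u)$, coordinate $k$ of this identity reads
\begin{equation}\label{eq:child}
\tilde\phi_k\big(f'_k(\hat\gamma x,u_k)\big)=\phi_k\big(f'_k(x,u_k)\big).
\end{equation}
Both sides depend on $x$ only through the coordinates that precede $k$ in $\M'$. As $u$ varies, these coordinates and $u_k$ jointly take all values. So~\eqref{eq:child} holds for all $x$ and $u_k$.

Taking $x_j=o$ gives $\tilde\phi_k=\phi_k$, because $f'_k(x,\cdot)$ is onto. Hence $f'_k(\hat\gamma x,\cdot)=f'_k(x,\cdot)$ for all $x$. The iterates of a pull converge to its fixed point. By continuity, $f'_k(x,\cdot)$ is therefore unchanged when $x_j$ is replaced by $o$. This contradicts the edge $j\to k$ in $\M'$.

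\emph{Measurability.} The increasing homeomorphisms form a Borel subset of $C(\R)$ with the topology of locally uniform convergence. The law of $F'_\phi(U')$ is weakly continuous in $\phi$, and $P^{2,t}$ is weakly continuous in $t$. Thus $\mathcal B$ is the projection of a Borel subset of a Polish space. Such projections are Lebesgue measurable~\cite[Theorem 21.10]{kechris}. Fubini's theorem now shows that $\mathcal B$ is null.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Let $S$ be ancestral in $\M$ and let $q_S$ be the density of $U_S$. For $x,y\in\R^S$ define
\[
Q(x;y)=q_S\big((r_k(x,y_k))_{k\in S}\big)\prod_{k\in S}\partial_{y_k}r_k(x,y_k).
\]
This is the density of the outputs of the mechanisms when their inputs are held at $x$. It is positive, and it is analytic by the implicit function theorem. For any tuple $\psi$ of increasing $C^1$ diffeomorphisms, a triangular change of variables shows that $F_\psi(U)_S$ has the continuous positive density
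\begin{equation}\label{eq:dens}
x\mapsto Q\big(x;\psi^{-1}(x)\big)\prod_{k\in S}(\psi_k^{-1})'(x_k).
\end{equation}
For $j\in S$, $z\in\R^{S\setminus j}$ and real $s,y$, put
\[
h_z(s,y)=Q\big((z,s);(z,y)\big),\qquad H_z(y)=h_z(y,y)=p^0_S(z,y).
\]

\begin{lemma}\label{lem:visible}
If $j$ has a child in $S$, then for almost every $z$ the functions $\partial_1h_z$ and $\partial_2h_z$ on $\R^2$ are linearly independent.
\end{lemma}

\begin{proof}
The two functions are dependent exactly when $\det[\nabla h_z(p),\nabla h_z(p')]=0$ for all $p,p'\in\R^2$. Each determinant is analytic in $z$. So if the lemma fails, the functions are dependent for every $z$. Each $h_z$ is then constant along some direction.

For almost every $z$, the integral $m(z)=\int H_z$ is finite. Since $H_z>0$, the direction is then not the diagonal one. Every line in that direction meets the diagonal, so for some real $\alpha(z)$,
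\[
h_z(s,y)=H_z\big(y+\alpha(z)(s-y)\big).
\]

Let $\sigma_t$ add $t$ to the output of mechanism $j$ and leave the other mechanisms alone. By~\eqref{eq:dens}, the vector $F_{\sigma_t}(U)_S-te_j$ has density $(z,y)\mapsto h_z(y+t,y)$. Its $j$-th coordinate equals $X_j$, since the parents of $j$ are unaffected. Hence, for all $R>0$ and all $t$,
\[
\Pr(|X_j|\le R)=\int\!\!\int_{-R}^Rh_z(y+t,y)\,dy\,dz=\int\!\!\int_{-R}^RH_z\big(y+\alpha(z)t\big)\,dy\,dz.
\]
The inner integral is at most $m(z)$, and $\int m=1$. Outside the closed set $Z_0=\{z:\partial_1h_z\equiv0\}$ we have $\alpha(z)\ne0$, so there the inner integral tends to zero as $t\to\infty$. Dominated convergence gives $\Pr(|X_j|\le R)\le\int_{Z_0}m$. Letting $R\to\infty$ shows that $Z_0$ has full Lebesgue measure.

It follows that $F_{\sigma_t}(U)_S-te_j$ has the law of $X_S$. Lemma~\ref{lem:kr} gives $F_{\sigma_t}=F+te_j$ on $S$. For a child $k\in S$ of $j$, this says $f_k(F(u)+te_j,u_k)=f_k(F(u),u_k)$ for all $u$ and $t$. The coordinates of $F(u)$ preceding $k$, together with $u_k$, take all values. So $f_k$ does not depend on $x_j$, a contradiction.
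\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Call $(S,j)$ a \emph{non-sink pair} if $S$ is ancestral in $\M$ and $j\in S$ has a child in $S$. Choose $c$ such that for every non-sink pair, with $z=c_{S\setminus j}$:
\begin{enumerate}
\item[(i)] $H_z$ is integrable;
\item[(ii)] $\partial_1h_z$ and $\partial_2h_z$ are linearly independent;
\item[(iii)] $H_z'(c_j)\ne0$.
\end{enumerate}
Almost every $c$ qualifies. For (i) this is Fubini's theorem, and for (ii) it is Lemma~\ref{lem:visible}. For (iii), the analytic function $\partial_jp^0_S$ is not identically zero because $p^0_S$ is a density.

Fix a non-sink pair and drop the subscript $z$. Since $\psi_k(c_k)=c_k$ for all $k$, equation~\eqref{eq:dens} gives
\begin{equation}\label{eq:lines}
\nu^0_{S,j}=H(y)\,dy,\qquad \nu^1_{S,j}\ \propto\ (\psi_j)_\#\big[h(\psi_j(y),y)\,dy\big].
\end{equation}
Say that $\psi_j$ \emph{exposes} the pair if no competing explanation of the two laws has $S$ ancestral with $j$ as a sink. We first show that generic pulls expose the pair, whatever the other smooth pulls are.

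\emph{Generic pulls in (a).} Define
\[
I_-(\psi_j)=\int_{-\infty}^{c_j}h(\psi_j(y),y)\,dy,\qquad I_+(\psi_j)=\int_{c_j}^\infty h(\psi_j(y),y)\,dy.
\]
Call $\psi_j$ \emph{bad} if both integrals are finite and $I_-(\psi_j)/I_+(\psi_j)=I_-(\id)/I_+(\id)$. By (i), \eqref{eq:lines} and Lemma~\ref{lem:sink}, a pull that is not bad exposes the pair.

The pulls that are not bad form an open set. Indeed, $h$ is positive and continuous. So for each $\eta\in(0,1)$ there is a fine neighborhood of $\psi_j$ on which $h(\tilde\psi_j(y),y)/h(\psi_j(y),y)\in(1-\eta,1+\eta)$ for all $y$. On this neighborhood an infinite integral stays infinite, and a finite one changes by a factor within $1\pm\eta$.

They also form a dense set. A sufficiently small multiple of a $C^1$ bump with compact support in $(c_j,\infty)$ can be added to any smooth pull, and the result is a smooth pull. By (ii) and analyticity, there is $y_0>c_j$ for which $\partial_1h(\cdot,y_0)$ has only isolated zeros. An arbitrarily small bump therefore achieves $\partial_1h(\psi_j(y_0),y_0)\ne0$. If the resulting pull is bad, add a second nonnegative bump at $y_0$, so narrow and small that $\partial_1h$ has one sign between the two graphs. This changes $I_+$ and preserves $I_-$, so the new pull is not bad.

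Let $\mathcal O_j$ be the intersection of these finitely many open dense sets, taken over the non-sink pairs $(S,j)$.

\emph{Generic strengths in (b).} Write $\lambda=\lambda_j$ and suppose that the pair is not exposed. Let $\lambda'$ be the coefficient of variable $j$ in the competing proportional intervention, and put $\mu=\lambda/\lambda'$. By Lemma~\ref{lem:sink} and~\eqref{eq:lines}, there is a constant $\rho$ with
\[
h(c_j+\lambda t,c_j+t)=\rho\,H(c_j+\mu t)\qquad\text{for all }t.
\]
Setting $t=0$ gives $\rho=1$. Differentiating at $t=0$ and using (iii) gives $\mu=1-(1-\lambda)\alpha$, where $\alpha=\partial_1h(c_j,c_j)/H'(c_j)$ does not depend on $\lambda$. Thus
\begin{equation}\label{eq:ridge}
h(c_j+\lambda t,c_j+t)=H\big(c_j+t-(1-\lambda)\alpha t\big)\qquad\text{for all }t.
\end{equation}
Both sides are analytic in $\lambda\in\R$. If~\eqref{eq:ridge} held for infinitely many $\lambda\in(0,1)$, it would hold for all real $\lambda$. Then $h(s,y)=H(y+\alpha(s-y))$ for $y\ne c_j$, and by continuity everywhere. This gives $(1-\alpha)\partial_1h=\alpha\,\partial_2h$, contrary to (ii). So only finitely many $\lambda$ satisfy~\eqref{eq:ridge}. Let $\mathcal E_j$ collect them over the non-sink pairs $(S,j)$.

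\emph{Conclusion.} In either part, every non-sink pair is now exposed. Let a competing model have causal order $j_1,\dots,j_n$, and put $S_l=\{j_1,\dots,j_l\}$. The set $S_n$ is ancestral in $\M$. Suppose that $S_l$ is ancestral in $\M$. Since $j_l$ is a sink of $S_l$ in the competitor, $(S_l,j_l)$ is not a non-sink pair. So $j_l$ is a sink of $S_l$ in $\M$, and $S_{l-1}$ is ancestral in $\M$. By downward induction, $j_1,\dots,j_n$ is a causal order of $\M$. Theorem~\ref{thm:list} completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:blocks}]
Use the identity in place of $\psi_k$ for variables outside the current block. Lemma~\ref{lem:sink} and~\eqref{eq:lines} remain valid, since they use only that each map fixes its set point. Testing each $j$ in the experiment that contains it shows, as above, that a competitor shares a causal order with $\M$. Each experiment's transfer map, and hence each $\psi_j$, is then determined.

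Apply these transfer maps in cyclic succession. In the proof of Lemma~\ref{lem:attract}, $u^k$ is unchanged at steps that do not target $j$ and obeys~\eqref{eq:rec} at the others. The same argument along the latter steps shows that the orbit tends to $c$. Identity~\eqref{eq:cob} holds for each transfer map, so the composition along this orbit again converges to $\bar f_j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:np}}

\begin{proof}
Constants may depend on $\M,\psi,\mathcal K$, and $N$ is taken large. All compact sets below can be fixed in advance, independently of $N$.

\emph{Conditional distribution functions.} Fix a compact set of arguments $(z,s)$. At most $CN$ cubes meet it. By (2), each has probability at least $w^{n-1}/C$. Since $Nw^{n-1}=w^{-2}\log N$, a Chernoff bound shows that a given cube contains at least $w^{-2}\log N/C$ samples, except with probability $N^{-3}$.

Given which samples fall in the cube, their $j$-th coordinates are independent draws from a mixture of the $G^e_{S,j}(\cdot\mid z')$ over $z'$ in the cube. On the compact set, this mixture is within $Cw$ of $G^e_{S,j}(\cdot\mid z)$. The empirical distribution function of $m$ samples has uniform error above $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$~\cite{massart}. Take $\epsilon$ to be a large multiple of $w$. A union bound shows that, with probability at least $1-1/N$, all $\widehat G^e_{S,j}$ are within $Cw$ of $G^e_{S,j}$ on the chosen compact sets. We work on this event.

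\emph{The order and the maps.} By (2), $a^e_{S,j}=G^e_{S,j}(c_j\mid c_{S\setminus j})$. The contrast is zero for sinks by Lemma~\ref{lem:sink}, and it is a nonzero constant for non-sinks by (3). The threshold $\sqrt w$ separates the two cases, so Step~1 returns a causal order.

The first formula in~\eqref{eq:quant} defines a triangular map from $P^0$ to $P^1$, so it equals $T$. By (2), $T$ and $\Gamma_j$ are $C^1$. The estimates $\widehat G$ are monotone in $s$, and $\partial_sG$ is bounded below on compact sets. Hence the estimated quantiles have error $O(w)$, uniformly over compact sets of $z$ and of levels in $(0,1)$. Induction on $j$ in~\eqref{eq:quant} shows that $\widehat T$ and $\widehat\Gamma_j$ have error $O(w)$ on compact sets.

\emph{The orbit.} The Jacobian of $T$ at $c$ is triangular with diagonal entries $\psi_j'(c_j)\in(0,1)$. So in a suitable norm, $T$ is $\theta$-Lipschitz with $\theta<1$ on a ball $D$ around $c$. Let $D'$ be the open ball of half the radius. The open sets $T^{-k}D'$ increase with $k$, and they cover $\R^n$ by Lemma~\ref{lem:attract}. By compactness, all relevant starting points enter $D'$ within a fixed number $k_0$ of steps. Their orbits stay in a compact set and satisfy $\|T^kx-c\|\le C\theta^k$.

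Let $\epsilon_k=\|\widehat T^kx-T^kx\|$. Local Lipschitz continuity gives $\epsilon_k\le Cw$ for $k\le k_0$. After that, $\epsilon_{k+1}\le\theta\epsilon_k+Cw$ as long as $\widehat T^kx\in D$. By induction, the estimated orbit stays in $D$ and $\epsilon_k\le Cw$ for all $k$.

\emph{The composition.} Put $z^k=T^kz$. The algorithm sets $y_K=v$ and $y_k=\widehat\Gamma_j(\widehat T^kz,y_{k+1})$, and returns $y_0$. We measure errors on the scale of the disturbance. Let $u_k=r_j(z^k,y_k)$ and $u_*=r_j(c,v)$, so that $|u_K-u_*|\le C\theta^K$. As long as $|u_{k+1}-u_*|\le1$, the point $y_{k+1}$ lies in a fixed compact set. Then~\eqref{eq:cob} gives
\[
y_k=\Gamma_j(z^k,y_{k+1})+O(w)=f_j(z^k,u_{k+1})+O(w),
\]
and so $|u_k-u_{k+1}|\le Cw$. Since $Kw\to0$, the condition $|u_k-u_*|\le1$ persists down to $k=0$. Therefore
\[
|y_0-\bar f_j(z,v)|=|f_j(z,u_0)-f_j(z,u_*)|\le C(Kw+\theta^K)\le C'w\log^2N.\qedhere
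\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lin}}

\begin{proof}
Put $M_0=I-B$ and $M_1=\Lambda^{-1}-B$. Equation~\eqref{eq:int} becomes
\begin{equation}\label{eq:lin}
M_1(Y-c)=M_0(X-c).
\end{equation}
In a causal order, $T=M_1^{-1}M_0$ is lower triangular with diagonal $\Lambda$, and $\Sigma_1=T\Sigma_0T^\top$. Uniqueness of the Cholesky factor gives $L_1=TL_0$. The identity $M_1T=M_0$ rearranges to $B(I-T)=I-\Lambda^{-1}T$, and $I-T=M_1^{-1}(\Lambda^{-1}-I)$ is invertible. This proves~\eqref{eq:B}.

(a) Let $S$ be ancestral and restrict all vectors and matrices to $S$. Put $W=(\Omega_S)^{-1}$, $v_e=M_ee_j$ and $\alpha_e=(v_e^\top Wv_e)^{-1/2}$. We have $(\Sigma_{e,S})^{-1}=M_e^\top WM_e$, and~\eqref{eq:lin} gives $M_1(c-m_1)=M_0(c-m_0)$. Hence
\begin{equation}\label{eq:contrast}
\Delta_{S,j}=\xi^\top WM_0(c-m_0),\qquad \xi=\alpha_1v_1-\alpha_0v_0.
\end{equation}
If $j$ is a sink of $S$, then $v_0=e_j$ and $v_1=e_j/\lambda_j$, so $\xi=0$. If $j$ has a child $k\in S$, then $\xi_j=\alpha_1/\lambda_j-\alpha_0$ and $\xi_k=-(\alpha_1-\alpha_0)B_{kj}$. In that case
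\begin{equation}\label{eq:xi}
\xi_j+\xi_k/B_{kj}=\alpha_1(1/\lambda_j-1)>0.
\end{equation}
So $\xi\ne0$, and $\Delta_{S,j}$ vanishes only for $c$ on a hyperplane. This proves (a).

(b) Below, $C$ denotes absolute constants that may change from line to line. For ancestral $S$, the inverse of the submatrix of $M_e$ is the submatrix of $M_e^{-1}$. The norm bounds therefore persist after restriction, and $\alpha_1\ge\kappa^{-3/2}$. For a non-sink, \eqref{eq:xi} gives $\|\xi\|\ge b\kappa^{-5/2}/2$. By~\eqref{eq:contrast}, $\Delta_{S,j}$ is Gaussian over the choice of $c$, with standard deviation $\|M_0^\top W\xi\|\ge b/(2\kappa^5)$. Thus
\[
\Pr\big(|\Delta_{S,j}|\le2\tau\big)\le4\tau\kappa^5/b=\delta/(4n^2).
\]
Repeatedly deleting all true sinks produces a deterministic chain of sets, with at most $n^2$ pairs $(S,j)$. With probability at least $1-\delta/4$, all non-sinks along this chain have $|\Delta_{S,j}|>2\tau$. With probability at least $1-\delta/4$, we also have $\|c\|\le C\sqrt d$, and hence $\|c-m_e\|\le\kappa^C\sqrt d$.

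The centered laws do not depend on $c$ and have sub-Gaussian norm at most $\kappa^2$. By the standard bounds for sample means and covariances~\cite[Section 4.7]{vershynin}, with probability at least $1-\delta/2$,
\[
\|\widehat m_e-m_e\|,\ \|\widehat\Sigma_e-\Sigma_e\|\le\eta:=\kappa^C\sqrt{d/N},\qquad e=0,1.
\]
All principal submatrices of $\Sigma_e$ have spectrum in $[\kappa^{-3},\kappa^3]$. So every statistic~\eqref{eq:zeta} is estimated to within $\kappa^C\eta\sqrt d$, which is below $\tau/2$ for the stated $N$. On these events, Step~1 follows the true chain and returns a causal order.

The derivative of the Cholesky map at $LL^\top$ in direction $D$ is $L\operatorname{low}(L^{-1}DL^{-\top})$. Here $\operatorname{low}$ keeps the strict lower triangle and half of the diagonal. The Cholesky map is therefore $\kappa^C$-Lipschitz in Frobenius norm on the convex set of symmetric matrices with spectrum in $[\kappa^{-3}/2,2\kappa^3]$. It follows that $\|\widehat T-T\|_F\le\kappa^C\sqrt n\,\eta$. Since $\|T\|$, $\|\Lambda^{-1}\|$ and $\|(I-T)^{-1}\|$ are at most $\kappa^2$, formula~\eqref{eq:B} yields a bound of the same form for $\widehat B-B$.

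The covariances take $O(Nn^2)$ operations. The remaining work consists of $O(n)$ matrix inversions, factorizations and products.
\end{proof}

\section{Proof of Theorem~\ref{thm:nec}}

\begin{proof}
(a) As $\Lambda\to0$, we have $T=(I-\Lambda B)^{-1}\Lambda(I-B)\to0$. So $\Sigma_1\prec\Sigma_0$ for small $\Lambda$.

Fix any ordering, and define $T',\Lambda',B'$ by~\eqref{eq:B} in that ordering. The square of the $j$-th diagonal entry of $L_e$ is the minimum of $a^\top\Sigma_ea$ over vectors supported on the first $j$ coordinates with $a_j=1$. Thus $\Sigma_1\prec\Sigma_0$ gives $\lambda'_j\in(0,1)$. In particular $I-T'$ is invertible and $B'$ is strictly lower triangular.

Let $c'$ be the fixed point of $x\mapsto m_1+T'(x-m_0)$, and put $U'=(I-B')X$. The model $(B',U')$ has observational law $P^0$. By~\eqref{eq:lin}, under the intervention $(c',\Lambda')$ it produces $c'+T'(X-c')\sim\mathcal N(m_1,\Sigma_1)$. If $c=m_0$, then $m_1=m_0$, and so $c'=c$.

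(b) Change only the $k$-th mechanism and disturbance:
\[
f'_k(x,u)=f_k\big(x,u-r_i(x,x_i)\big),\qquad U'_k=U_k+U_i.
\]
Any new edge runs from $i$ or a parent of $i$ to $k$. Since $k$ is not an ancestor of $i$, the graph remains acyclic, and Assumption~\ref{ass} holds. Whenever $i$ is left alone, $r_i(X,X_i)=U_i$, so the two models have the same solution. Whenever $k$ receives a hard intervention, its mechanism is not used, and the solutions again agree. Equivalence would require $g_k(u)-r_i(x,x_i)=u$ for all $x$ and $u$, which is impossible.

(c) With $L<\log_2n$ experiments, two distinct variables are targeted by exactly the same experiments. By acyclicity, they can be labeled $i$ and $k$ so that $k$ is not an ancestor of $i$. Part (b) applies.
\end{proof}

\end{document}
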